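# Best Arm Identification under Arbitrary Sample-path Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed confidence best arm identification when each arm has a known cost and the binary reward vector of every round belongs to a known set of patterns. The agent may sample several arms of a round one after another. Prakash, Karamchandani and Moharir treated patterns that increase along a line. We determine the sample complexity for every set of patterns, up to logarithmic factors. Finding an $\epsilon$-best arm takes about $d/\epsilon^2+w/\epsilon$ samples, where $d$ is the VC dimension of the patterns and $w$ is the size of the largest set of arms in which each arm can be the only success. The policy works even when reconstructing one reward vector would require sampling every arm. We also prove that the dependence on the number of arms is always bounded, logarithmic or linear, and we identify the two configurations that decide the case.**

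## I. Introduction

In the multi-armed bandit (MAB) problem, an agent learns about $K$ arms by sampling their rewards. If the arms are unrelated, finding an arm within $\epsilon$ of the best with probability $1-\delta$ takes $\Theta(K\epsilon^{-2}\log(1/\delta))$ samples [1], [2].

Correlation between arms can lower this cost. It is exploited through bounds on conditional means in [3], and through estimated covariances in [4]. Our starting point is [5], where every reward vector consists of zeroes followed by ones and the agent samples sequentially within a round. Binary search then recovers the whole vector, which leads to the bound $O(\Delta^{-2}\log K\log(K/\delta))$ for utility gap $\Delta$. For the same threshold structure in pricing, two queries per customer match full feedback up to logarithmic factors [6].

We ask which sample-path constraints help, and by how much. The question arises in the service selection problem of [5] as soon as versions differ in more than one attribute. Versions may then be only partially ordered, and a customer may accept only those near a preferred one.

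The cost of recovering a reward vector does not answer this question. Place the arms on a line, and suppose either that the ones always form an interval or that the zeroes always do. In both cases, recovering a vector can take $K$ samples. We show that best arm identification needs $\Omega(K)$ samples in the first case but only $O(\log K)$ in the second.

In *structured bandits*, it is the mean rewards that are constrained. Learnability there is characterized by a max-min quantity [7], and no combinatorial dimension in the standard sense characterizes it [8]. For sample-path constraints, in the worst case over the offered arms and their costs, two combinatorial dimensions give the rate. The second is the star number of active learning [9], centered at the zero function as in [10].

### A. Our Contributions

Let $d$ and $w$ be the VC dimension and the width of the set of patterns, as defined in Section II.

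1) *Sample complexity:* For every nontrivial set of patterns, the optimal expected number of samples $\kappa$ satisfies
$$c_1\Big(\frac d{\epsilon^2}+\frac w\epsilon\Big)\log\frac1\delta\ \le\ \kappa\ \le\ c_2\Big(\frac d{\epsilon^2}+\frac w\epsilon\Big)\log\Big(\min\Big\{K,\frac1\epsilon\Big\}\Big)\log\frac K\delta,$$
where $c_1,c_2>0$ are absolute constants (Theorems 1 and 2). The model of [5] has $d=w=1$. The policy uses $O(\epsilon^{-2}\log(K/\delta))$ rounds on average, which is the usual bound under full information. It also yields exact identification when the gap is unknown.

2) *Dependence on the number of arms:* For fixed $\epsilon$ and $\delta$, the complexity is $O(1)$, $\Theta(\log K)$ or $\Theta(K)$. Sequential feedback improves exponentially on ordinary bandit feedback exactly in the middle case (Theorem 3). A factor $\log K$ can also be necessary in the $\epsilon^{-2}$ term (Theorem 4).

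3) *Non-binary rewards:* The bounds in 1) extend to every finite rating scale (Theorem 5).

## II. Problem setup

Let $\mathcal X$ be a set of possible arms, and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a set of *patterns*. An instance consists of a set $\mathcal A\subseteq\mathcal X$ of at most $K$ arms, costs $c:\mathcal A\to[0,1]$, and a distribution $P$ on the restrictions of patterns to $\mathcal A$. The agent knows $\mathcal C$, $\mathcal A$ and $c$, but not $P$.

The reward vectors $R^1,R^2,\ldots$ are drawn independently from $P$. Arm $x$ has net utility $\mu(x)=\mathbb E[R^t(x)]-c(x)$. Let $x^\star$ be a best arm and put $\mu^\star=\mu(x^\star)$. An arm $x$ is *$\epsilon$-best* if $\mu(x)\ge\mu^\star-\epsilon$.

We use the sequential multi-arm feedback of [5]. In round $t$ the agent observes one or more entries of $R^t$, choosing each in the light of all earlier observations. Each entry counts as one sample, and a finished round cannot be revisited.

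A policy is *correct* if, for every $P$, it returns an $\epsilon$-best arm with probability at least $1-\delta$. Define
$$\kappa=\sup_{\mathcal A,c}\ \inf_{\text{correct policies}}\ \sup_P\ \mathbb E[\text{total number of samples}].$$

*Definition 1:* A finite set $S\subseteq\mathcal X$ is *shattered* if every binary vector on $S$ is the restriction of a pattern. It is *isolated* if every unit vector on $S$ is the restriction of a pattern. The *VC dimension* $d(\mathcal C)$ and the *width* $w(\mathcal C)$ are the suprema of the sizes of shattered and isolated sets, respectively.

Both properties pass to subsets. Write $d=\min\{d(\mathcal C),K\}$ and $w=\min\{w(\mathcal C),K\}$.

We assume that $\mathcal C$ is *nontrivial*, meaning that some arms $x,y$ and patterns $R,R'$ satisfy
$$R(x)-R(y)\ne R'(x)-R'(y).\tag{1}$$
Otherwise a best arm is known without sampling. It follows that $1\le d\le w$.

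Throughout, $K\ge2$, $0<\epsilon\le1/16$ and $0<\delta\le1/8$. Logarithms are natural unless a base is shown. For a distribution $p$ on $\mathcal A$, write $p[f]=\sum_xp(x)f(x)$.

## III. Results

### A. Lower bound

*Theorem 1:* For every nontrivial $\mathcal C$,
$$\kappa=\Omega\Big(\Big(\frac d{\epsilon^2}+\frac w\epsilon\Big)\log\frac1\delta\Big).$$
This holds even on instances whose best arm leads all others by at least $2\epsilon$.

*Proof:* Suppose two instances have the same arms and costs but no common $\epsilon$-best arm. By data processing, the KL divergence between the transcripts of a correct policy on them is at least $\Lambda=\log(1/(2.4\delta))\ge\frac12\log(1/\delta)$; see [11]. We apply this to three families, bounding the divergence by the chain rule.

First, offer the two arms in (1), with costs $(R+R')/2$. Draw $R$ with probability $\frac12\pm2\epsilon$ and $R'$ otherwise. The two signs give different best arms. A round contributes divergence at most $64\epsilon^2$, so $\kappa\ge\Lambda/(64\epsilon^2)$.

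Second, offer a shattered set $x_1,\ldots,x_d$. Let $x_1$ cost $0$ and the other arms cost $2\epsilon$. In the base instance the rewards are independent fair bits. In alternative $i\ge2$, the mean of $x_i$ becomes $\frac12+4\epsilon$. Only samples of $x_i$ contribute divergence, each at most $64\epsilon^2$. Summing the resulting bounds on the base instance gives $\kappa\ge(d-1)\Lambda/(64\epsilon^2)$.

Third, if $w\ge3$, take an isolated set $x_1,\ldots,x_w$ with corresponding patterns $R_1,\ldots,R_w$. Offer $x_1,\ldots,x_{w-1}$, with costs as in the second family. The base instance always draws $R_w$, which vanishes on these arms. Alternative $i\ge2$ draws $R_i$ instead with probability $4\epsilon$. Again only samples of $x_i$ contribute, each at most $-\log(1-4\epsilon)\le8\epsilon$. Hence $\kappa\ge(w-2)\Lambda/(8\epsilon)$.

Averaging the three bounds proves the theorem. ■

### B. A policy for sequential multi-arm feedback

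The policy maintains a distribution $p$ on the arms. In each round it builds a reward estimate with two properties. The estimate is nearly unbiased and has bounded variance *on average over $p$*, and it is not biased downward on *any* arm. The second property protects the best arm, which may have negligible weight under $p$. The VC dimension governs the cost of the first property, and the width governs the cost of the second.

In Lemmas 1–3, fix the current reward vector $R$ and a distribution $p$ with full support on $\mathcal A$. Expectations are over the agent's randomness.

Algorithm 1 predicts $R$ at a level of effort $j\ge1$. Its use of extra queries to reduce the mistakes of a majority vote comes from [12].

**Algorithm 1: Predict$(j)$**

1. Let $\lambda$ be the power of two with $\lambda\le j<2\lambda$, and put $\theta=2^{-\lambda/2}$.
2. Draw a pool of $N=d8^\lambda$ arms independently from $p$, without sampling them. Let $V$ be the set of restrictions of patterns to the pool. After each sample below, delete the inconsistent members of $V$.
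3. Draw $n$ uniformly from $\{d2^{j-1}+1,\ldots,d2^j\}$.
4. For $i=1,\ldots,n$:
   - While some pool arm receives each of the two values from at least a fraction $\theta$ of $V$, sample it.
   - Let $m_i$ be the majority vote of $V$ on the pool.
   - Sample a uniformly random member of the pool.
5. Return a pattern $f_j$ with the fewest disagreements with $m_n$ on the pool.

We use two standard facts about a family of sets of VC dimension at most $d$. By Sauer's lemma, it has at most $(eN/d)^d$ restrictions to $N\ge d$ points. Also, if $\hat p$ is the empirical distribution of $N$ independent draws from $p$, then
$$\mathbb E\sup_S\big(p(S)-2\hat p(S)\big)^+=O\Big(\frac{d\log(2eN/d)}N\Big).\tag{2}$$
This is the Vapnik–Chervonenkis relative deviation bound [13, Section 5.1], integrated over the confidence level.

*Lemma 1:* Predict$(j)$ uses at most $9d2^j$ samples. There is an absolute constant $C_0\ge1$ such that the errors $e_j=\mathbb E\,p(f_j\ne R)$ satisfy
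$$\sum_{\lambda\le j<2\lambda}2^je_j\le C_0\qquad\text{for }\lambda=1,2,4,\ldots$$

*Proof:* Initially $\log|V|\le4d\lambda$, and the restriction of $R$ is never deleted. Each sample in the while loop multiplies $|V|$ by at most $1-\theta$. There are therefore at most $4d\lambda/\theta\le8d2^\lambda$ such samples, in addition to at most $d2^j$ random ones.

A random sample that contradicts $m_i$ multiplies $|V|$ by at most $\theta$. This happens at most $4d\lambda/\log(1/\theta)\le12d$ times, however long step 4 runs. Hence $a_i=\mathbb E\,\hat p(m_i\ne R)$ satisfies $\sum_ia_i\le12d$. The sequence $(a_i)$ is the same for all $j$ in $[\lambda,2\lambda)$.

Since $R$ is a candidate in step 5, we have $\hat p(f_j\ne R)\le2\hat p(m_n\ne R)$. The sets $\{f\ne R\}$, $f\in\mathcal C$, have VC dimension at most $d$ on $\mathcal A$. So (2) gives
$$e_j\le\frac4{d2^{j-1}}\sum_{d2^{j-1}<i\le d2^j}a_i+O(\lambda8^{-\lambda}).$$
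The ranges of $i$ are disjoint. Multiplying by $2^j$ and summing over $j$ gives at most $96+O(\lambda2^{-\lambda})$. ■

A prediction may miss the successes of the best arm. Algorithm 2 converts any prediction $f$ into a vector that is certainly at least $R$. For a set $Z$ of sampled arms, define
$$U_Z(x)=\max\{R'(x):R'\in\mathcal C,\ R'=R\text{ on }Z\}.$$
The agent can compute $U_Z$, and $U_Z\ge R$. The analysis adapts the leave-one-out argument for closures [14] and its iterated use in [15].

**Algorithm 2: Certify$(f,L)$**

1. Put $S_0=\mathcal A$.
2. For $i=1,\ldots,L$, draw $2w$ arms independently from $p(\cdot\mid S_{i-1})$ and sample them. Call this set $Z_i$, and put
$$S_i=\{x\in S_{i-1}:U_{Z_i}(x)>f(x)\}.$$
If $S_{i-1}$ is empty, take no samples and put $S_i=\emptyset$.
3. Return the vector $\bar f$ equal to $1$ on $S_L$ and to $f$ elsewhere.

*Lemma 2:* Certify$(f,L)$ uses at most $2wL$ samples. Its output always satisfies $\bar f\ge R$, and
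$$\mathbb E\,p(\bar f\ne R)\le2p(f\ne R)+2^{-L}.$$

*Proof:* We first show that if $Z$ consists of $n$ independent draws from any distribution $q$ on $\mathcal A$, then
$$\mathbb E\,q(U_Z>R)\le\frac w{n+1}.\tag{3}$$
Draw $x_1,\ldots,x_{n+1}$ from $q$. Call $i$ *exposed* if some pattern $R_i$ exceeds $R$ at $x_i$ and agrees with $R$ at the other $n$ draws. The exposed arms are distinct, and $R$ vanishes on them. The patterns $R_i$ show that they form an isolated set. So at most $w$ indices are exposed, and by symmetry the last index is exposed with probability at most $w/(n+1)$. This is (3).

Let $M=\{R>f\}$. Since $U_{Z_i}\ge R$, every $S_i$ contains $M$. Hence $\bar f\ge R$.

An arm of $S_i\setminus M$ satisfies $U_{Z_i}>f\ge R$. By (3),
$$\mathbb E\,p(S_i)\le p(M)+\tfrac12\mathbb E\,p(S_{i-1}).$$
Thus $\mathbb E\,p(S_L)\le2p(M)+2^{-L}$. The lemma follows because $\{\bar f\ne R\}\subseteq S_L\cup\{f>R\}$. ■

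Accurate prediction and certification are too expensive to run in every round. We run them rarely and reweight the result, using randomized telescoping [16]. Put
$$L=\Big\lceil\log_2\min\Big\{K,\frac{48C_0}\epsilon\Big\}\Big\rceil,\qquad j_0=\lceil\log_2(2L)\rceil\le L.$$
Let $h_{j_0-1}=0$, and let $h_j=\mathrm{Predict}(j)$ for $j_0\le j<L$. If $2^L\ge K$, let $h_L=R$, obtained by sampling every arm. Otherwise let $h_L=\mathrm{Certify}(\mathrm{Predict}(L),L)$.

Put $\pi_j=2^{-j}\sqrt{L/j}$ for $j_0<j\le L$. These numbers sum to at most $2^{-j_0}\sqrt L\le\frac12$. Let $\pi_{j_0}$ be the remaining probability. The agent draws $j$ from $\pi$, computes only $h_j$ and $h_{j-1}$, and returns
$$\hat R=\frac{h_j-h_{j-1}}{\pi_j}.\tag{4}$$

*Lemma 3:* The estimate (4) uses $O((d+w\epsilon)L)$ samples on average. It satisfies $|\hat R(x)|\le96C_0/\epsilon$ and $\mathbb E\hat R(x)\ge R(x)$ for every arm $x$. Moreover,
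$$\mathbb E\,p[\hat R]\le p[R]+\frac\epsilon{16},\qquad\mathbb E\,p[\hat R^2]\le25C_0.$$

*Proof:* The bound on $|\hat R|$ follows from $1/\pi_j\le2^L$. Telescoping gives $\mathbb E\hat R=\mathbb Eh_L\ge R$.

If $2^L\ge K$, there is no bias. Otherwise $2^L\ge48C_0/\epsilon$, and Lemmas 1 and 2 give
$$\mathbb E\,p(h_L\ne R)\le3C_02^{-L}\le\epsilon/16.\tag{5}$$
This bounds the average bias.

For the second moment, group the levels as in Lemma 1:
$$\sum_{j=1}^L2^je_j\sqrt{j/L}\le C_0\sum_{\substack{\lambda=1,2,4,\ldots\\\lambda\le L}}\sqrt{2\lambda/L}\le5C_0.\tag{6}$$
The level $j_0$ contributes at most $1/\pi_{j_0}\le2$. Therefore
$$\mathbb E\,p[\hat R^2]\le2+\sum_{j=j_0+1}^L2^j\sqrt{j/L}\,\Big(\mathbb E\,p(h_j\ne R)+\mathbb E\,p(h_{j-1}\ne R)\Big).$$
By (5) and (6), the terms involving $h_j$ sum to at most $8C_0$. Those involving $h_{j-1}$ sum to at most $15C_0$, because $2^j\sqrt j\le3\cdot2^{j-1}\sqrt{j-1}$ for $j\ge2$. The total is at most $25C_0$.

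Apart from certification, level $j$ uses at most $14d2^j$ samples. Also,
$$\sum_j\pi_j2^j\le2^{j_0}+\sum_{j=1}^L\sqrt{L/j}\le6L.$$
If certification is used, then $L\ge10$ and so $L>j_0$. It is run with probability $\pi_L=2^{-L}\le\epsilon/48$ and takes at most $2wL$ samples. ■

Algorithm 3 feeds these estimates to a multiplicative update. Dividing by $1-\eta\hat g$ is the logarithmic biasing device of [17]. Here it removes the need for any variance bound on the best arm.

**Algorithm 3: Best arm identification with arbitrary patterns**

*Parameters:*
$$\eta=\frac\epsilon{2000C_0},\quad T=\Big\lceil\frac{8\log(25K/\delta^2)}{\eta\epsilon}\Big\rceil,\quad J=\Big\lceil\log_2\frac5\delta\Big\rceil,\quad m=\Big\lceil\frac{128}{\epsilon^2}\log\frac{10J}\delta\Big\rceil.$$

1. Put $W_1(x)=1$ for all $x\in\mathcal A$.
2. For $t=1,\ldots,T$, let $p_t$ be proportional to $W_t$. Compute the estimate (4) of $R^t$ with $p=p_t$, and set
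$$\hat g_t=\hat R^t-c,\qquad W_{t+1}(x)=\frac{W_t(x)}{1-\eta\hat g_t(x)}.$$
3. Put $\bar p=\frac1T\sum_tp_t$. In each of $m$ new rounds, sample an independent arm from $\bar p$. Let $v$ be the average observed net utility.
4. For $i=1,\ldots,J$, draw $y_i$ from $\bar p$ and sample it in $m$ new rounds. Return $y_i$ if its average net utility is at least $v-\epsilon/2$, or if $i=J$.

*Theorem 2:* Algorithm 3 is correct. In expectation, it uses $O(\epsilon^{-2}\log(K/\delta))$ rounds and
$$O\Big(\Big(\frac d{\epsilon^2}+\frac w\epsilon\Big)\log\Big(\min\Big\{K,\frac1\epsilon\Big\}\Big)\log\frac K\delta\Big)$$
samples.

*Proof:* Let $\mathbb E_t$ denote expectation given the rounds before $t$. By Lemma 3, $\eta|\hat g_t|\le\frac12$ and
$$\mathbb E_t\hat g_t(x^\star)\ge\mu^\star,\qquad\mathbb E_t\,p_t[\hat g_t]\le p_t[\mu]+\frac\epsilon{16},\qquad\mathbb E_t\,p_t[\hat g_t^2]\le52C_0.$$
Put $\Phi_t=\sum_xW_t(x)$. Since $1/(1-z)\le1+z+2z^2$ for $|z|\le\frac12$,
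$$\mathbb E_t\frac{\Phi_{t+1}}{\Phi_t}\le1+\eta\,p_t[\mu]+\frac{\eta\epsilon}{16}+104C_0\eta^2\le e^{\eta(p_t[\mu]+\epsilon/8)}.$$
For the best arm,
$$\mathbb E_t\frac{W_t(x^\star)}{W_{t+1}(x^\star)}=1-\eta\,\mathbb E_t\hat g_t(x^\star)\le e^{-\eta\mu^\star}.$$
Iterating these two inequalities gives
$$\mathbb E\big[\Phi_{T+1}e^{-\eta T(\bar p[\mu]+\epsilon/8)}\big]\le K,\qquad\mathbb E\big[e^{\eta T\mu^\star}/W_{T+1}(x^\star)\big]\le1.$$
Apply Markov's inequality to each, and use $W_{T+1}(x^\star)\le\Phi_{T+1}$. With probability at least $1-2\delta/5$,
$$\gamma:=\mu^\star-\bar p[\mu]\le\frac\epsilon8+\frac{\log(25K/\delta^2)}{\eta T}\le\frac\epsilon4.\tag{7}$$

For the analysis of step 4, generate all $J$ candidates and their averages in advance. By Hoeffding's inequality, these averages and $v$ are all within $\epsilon/8$ of their means, except with probability $2\delta/5$.

Call $y_i$ *good* if $\mu(y_i)\ge\bar p[\mu]-\epsilon/4$. Given any $\bar p$ satisfying (7), Markov's inequality bounds the probability that $y_i$ is not good by $\gamma/(\gamma+\epsilon/4)\le\frac12$. So a good candidate exists, except with probability $\delta/5$.

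When all these events hold, every good candidate passes the test. Every candidate that passes has utility at least $\bar p[\mu]-3\epsilon/4\ge\mu^\star-\epsilon$. This proves correctness.

If (7) holds and the averages are accurate, step 4 stops no later than the first good candidate. The expected number of candidates tested is thus at most $2+J\delta=O(1)$. Steps 3 and 4 therefore use $O(\epsilon^{-2}\log(1/\delta))$ rounds on average, with one sample each. By Lemma 3, step 2 uses $O(T(d+w\epsilon)L)$ samples on average. ■

*Corollary 1:* Suppose the best arm leads by an unknown gap $\Delta>0$. It can be identified with probability at least $1-\delta$, using an expected number of samples
$$O\Big(\Big(\frac d{\Delta^2}+\frac w\Delta\Big)\log\Big(\min\Big\{K,\frac4\Delta\Big\}\Big)\log\frac{K\log(8/\Delta)}\delta\Big).$$

*Proof:* In phase $k\ge1$, use accuracy $\epsilon_k=2^{-k-3}$ and failure probability $\delta/(8k^2)$. Run Algorithm 3 on $\mathcal A$ to get $x$, and on $\mathcal A\setminus\{x\}$ to get $y$. Estimate $\mu(x)$ and $\mu(y)$ to the same accuracy and confidence. Return $x$ if its estimate exceeds that of $y$ by more than $3\epsilon_k$.

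With probability at least $1-\delta$, no step of any phase fails. A returned arm then satisfies $\mu(x)>\mu(y)+\epsilon_k\ge\max_{z\ne x}\mu(z)$.

Once $5\epsilon_k<\Delta$, each phase stops with probability at least $15/16$. Over $i$ further phases, the bound of Theorem 2 grows by a factor $O(4^i(1+i)^2)$. The expected total is therefore within a constant factor of the bound for the first such phase. ■

### C. Dependence on the number of arms

A *double ladder* of length $n$ consists of arms $x_1,\ldots,x_n$ and patterns $R_i,R_i'$ such that
$$R_i(x_j)=\mathbf 1\{j\le i\},\qquad R_i'(x_j)=\mathbf 1\{j\ge i\}\qquad(1\le i,j\le n).$$
Let $\kappa^B$ be defined like $\kappa$, but with only one sample allowed per round. The next theorem resembles the classification of decision tree depth in [18], although the dividing conditions differ.

*Theorem 3:* Fix $\mathcal C$, $\epsilon$ and $\delta$, and let $K\to\infty$.

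(a) If $w(\mathcal C)=\infty$, then $\kappa$ and $\kappa^B$ are both $\Theta(K)$.

(b) If $w(\mathcal C)<\infty$ and there are arbitrarily long double ladders, then $\kappa=\Theta(\log K)$ and $\kappa^B=\Theta(K)$.

(c) Otherwise, $\kappa$ and $\kappa^B$ are both $O(1)$.

*Proof:* Median elimination [1] gives $\kappa\le\kappa^B=O(K)$ in all cases. Part (a) then follows from Theorem 1.

*Part (b).* Theorem 2 gives $\kappa=O(\log K)$. For the lower bounds, offer a double ladder of length $K$ at zero cost. Let $P_i$ be uniform on $\{R_i,R_i'\}$. Then $x_i$ has mean $1$ and every other arm has mean $\frac12$.

Suppose a correct policy uses at most $Q/4$ samples on average under each $P_i$. By Markov's inequality, it returns $x_i$ within $Q$ samples with $P_i$-probability at least $\frac12$. With its internal randomness fixed, it has at most $2^Q$ possible outputs within $Q$ samples. Summing over $i$ gives $K/2\le2^Q$.

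With one sample per round, the observations under $P_i$ are independent fair bits until $x_i$ is sampled. A run on fair bits samples or returns at most $Q+1$ arms within $Q$ samples. Hence $K/2\le Q+1$.

*Part (c).* Let $n\ge2$ exceed both the width and the length of every double ladder. Let $\mathcal C_s$ consist of the pointwise minima of $s$ patterns, with repeats allowed. We first show that $\mathcal C_s$ has finite width.

Suppose $x_1,\ldots,x_N$ is isolated for $\mathcal C_s$, with the $i$-th unit vector given by $\min_kR_{i,k}$. Color each pair $i<j$ by $(R_{i,k}(x_j),R_{j,k}(x_i))_{k\le s}$. If $N$ is large enough in terms of $n$ and $s$, Ramsey's theorem gives $n$ indices whose pairs all have one color. On these indices, there are bits $a_k,b_k$ such that
$$R_{i,k}(x_j)=\begin{cases}b_k,&j<i,\\1,&j=i,\\a_k,&j>i.\end{cases}$$
The minimum over $k$ vanishes for $j\ne i$, so some $a_k$ and some $b_{k'}$ are zero. If $b_k=0$ or $a_{k'}=0$, the $n$ arms are isolated for $\mathcal C$. Otherwise they form a double ladder. Both contradict the choice of $n$.

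We now use the net theorem [19]. For a family of sets of VC dimension at most $w(\mathcal C)$ and any probability measure, there are at most $s$ points that meet every set of measure above $\epsilon/3$. Here $s$ depends only on $w(\mathcal C)$ and $\epsilon$. Fix this $s$.

Divide $\mathcal A$ into at most $\lceil3/\epsilon\rceil$ groups, within which costs differ by at most $\epsilon/3$. In each group $G$, choose a minimal subset $H$ such that every member of $\mathcal C_s$ that is nonzero on $G$ is nonzero on $H$. By minimality, $H$ is isolated for $\mathcal C_s$, so $|H|\le w(\mathcal C_s)$. If $H$ is empty, add any arm of $G$. These choices do not depend on $P$.

Let $G$ be the group containing $x^\star$. For $y\in G$, put
$$D_y=\{R:R(x^\star)=1,\ R(y)=0\}.$$
If these sets shatter $k$ patterns, then the $k$ sets that omit exactly one of them give an isolated set of $k$ arms. Their VC dimension is thus at most $w(\mathcal C)$.

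Take a net for these sets under $P$, and discard its patterns with $R(x^\star)=0$. If any remain, their minimum lies in $\mathcal C_s$ and equals $1$ at $x^\star$, hence also at some $y\in H$. If none remain, choose any $y\in H$. In either case $D_y$ misses the net, so $P(D_y)\le\epsilon/3$ and $\mu(y)\ge\mu^\star-2\epsilon/3$.

It now suffices to run median elimination with accuracy $\epsilon/3$ on the union of the sets $H$. The size of this union is bounded independently of $K$. ■

For unrestricted patterns, median elimination attains the bound of Theorem 1. The next result shows that other sets of patterns require an extra logarithm, however small $\epsilon$ is.

*Theorem 4:* Let $\mathcal X=\mathbb F_2^d\setminus\{0\}$ and $K=2^d-1$, and let $\mathcal C$ consist of the linear forms. Its VC dimension and width both equal $d$. For $d$ above an absolute constant,
$$\kappa=\Omega\big(d\,\epsilon^{-2}\log K\big).$$

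*Proof:* A basis is shattered, and an isolated set is linearly independent. This gives both dimensions.

Offer all arms at zero cost. Let $P_0$ be uniform on $\mathcal C$, and let $P_x$ have density $1+4\epsilon(2R(x)-1)$ with respect to $P_0$. Under $P_x$, arm $x$ has mean $\frac12+2\epsilon$ and all other arms have mean $\frac12$. Take a correct policy with worst-case expected sample count $Q/4$, and halt it before it exceeds $Q$ samples. It still returns $x$ with $P_x$-probability at least $\frac12$.

Say that a sample *covers* $x$ if it first brings $x$ into the span of the arms sampled in its round. Such a sample is a fair bit under $P_0$ and has conditional mean $\frac12\pm2\epsilon$ under $P_x$. It contributes at most $16\epsilon^2$ to the divergence of $P_x$ from $P_0$. Every other sample has the same conditional law under both.

Call a covering *early* if it occurs within the first $d/2$ samples of its round. Each round covers at most $2^{d/2}$ arms early. Each arm has at most $2Q/d$ coverings that are not early.

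Let $F_x$ be the event that $x$ is returned or is covered early $n=\lceil\epsilon^{-2}\rceil$ times. At most $M=1+2^{d/2}Q\epsilon^2$ of these events occur in any run. Hence some $x$ has $P_0(F_x)\le M/K$, while $P_x(F_x)\ge\frac12$.

Stop the transcript at the $n$-th early covering of this $x$, if there is one. The stopped transcript determines $F_x$, so data processing gives
$$\frac12\log\frac KM-\log2\le16\epsilon^2\Big(n+\frac{2Q}d\Big)\le32+\frac{32Q\epsilon^2}d.$$
Either $Q\epsilon^2\ge d^2$, or the left side is at least $\frac d4\log2-O(\log d)$. In both cases $Q=\Omega(d^2/\epsilon^2)$. ■

### D. Non-binary rewards

Suppose rewards take values in $\{0,1/B,\ldots,1\}$. Call a set of arms shattered if two distinct values can be chosen for each arm so that all combinations occur. Call $x_1,\ldots,x_n$ isolated if there are values $b_j$ and patterns $R_i$ with $R_i(x_i)>b_i$ and $R_i(x_j)=b_j$ for all $j\ne i$. Define $d$ and $w$ from these notions as before.

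*Theorem 5:* For $\epsilon\le1/(16B)$, the bounds of Theorems 1 and 2 hold with constants depending only on $B$.

*Proof:* For the lower bound, replace $\epsilon$ by $B\epsilon$ in the probabilities defining the three families. In the second family, use the two chosen values of each arm. In the second and third families, add each arm's mean under the base instance to its cost. Costs remain in $[0,1]$, all gaps remain at least $2\epsilon$, and the divergence bounds grow by a factor of at most $B^2$.

For the upper bound, the generalized Sauer lemma [20] says that $\mathcal C$ has at most $(en(B+1)^2/d)^d$ restrictions to $n\ge d$ arms of $\mathcal A$. Each of the $B$ binary classes $\{\mathbf 1\{R\ge k/B\}:R\in\mathcal C\}$ therefore has VC dimension $O(d\log(B+1))$ on $\mathcal A$. Run Predict on each class and average the outputs. The average equals $R$ wherever all $B$ predictions are right, so Lemma 1 holds with constants depending on $B$.

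In Lemma 2, the exposed arms are isolated with $b_j=R(x_j)$. The rest of that proof, and the proofs of Lemma 3 and Theorem 2, use only that rewards and predictions lie in $[0,1]$. ■

## IV. Examples

The table applies Theorems 1 and 2 to several constraints, with $K$ at least the listed dimensions.

| Constraint on each sample path | $d$ | $w$ | $\kappa$, up to logarithms |
|---|---|---|---|
| None | $K$ | $K$ | $K/\epsilon^2$ |
| Increasing along a line [5] | $1$ | $1$ | $1/\epsilon^2$ |
| Increasing along a partial order with largest antichain of size $a$ | $a$ | $a$ | $a/\epsilon^2$ |
| At most $k$ ones | $k$ | $K$ | $k/\epsilon^2+K/\epsilon$ |
| Ones form a halfspace of $\mathbb R^k$, $k\ge2$ | $k+1$ | $K$ | $k/\epsilon^2+K/\epsilon$ |
| Ones form an interval | $2$ | $K$ | $1/\epsilon^2+K/\epsilon$ |
| Zeroes form an interval | $2$ | $2$ | $1/\epsilon^2$ |

For a partial order, every antichain is shattered and no comparable pair is isolated, so $w(\mathcal C)$ is the usual width of the order. On an infinite line, the last two rows fall in cases (a) and (b) of Theorem 3, and the model of [5] falls in case (c).

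These results take the worst case over the offered arms and their costs. A particular set of arms can be easier, for example if some arms reveal the pattern. We count samples and make no claim of efficient computation for implicitly given patterns. Whether the factor $\log\min\{K,1/\epsilon\}$ in Theorem 2 can be removed remains open.
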